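# REGRET OF OPTIMISTIC MLE IN FACTORED DEC-POMDPS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of *Provable Learning for DEC-POMDPs: Factored Models and Memoryless Agents*. The theorem states that optimistic maximum likelihood estimation (OMLE) learns a globally optimal policy in a factored DEC-POMDP, with regret exponential only in the in-degree of the influence graph. The original proof works with products of observable operators and imports an $\ell_1$ eluder lemma. We use neither. One identity shows that the distance from a candidate model to the true model is equivalent to a seminorm of a finite-dimensional vector, and the determinant argument from linear bandits then bounds the regret. The proof is self-contained, applies to the same algorithm under the same assumptions, and gives a smaller bound. It also shows that the algorithm's simulated episodes can be dropped.

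## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning, a team pursues a common reward while each member sees only its own observations. The standard model is the decentralized partially observable Markov decision process (DEC-POMDP). With $n$ agents and $A$ actions each, there are $A^n$ joint actions, so efficient learning requires structure.

Anonymous (n.d.), which we call the *source paper*, studies models in which each agent's hidden state responds to the actions of at most $d$ other agents. Its main result, Theorem 4.1, states that a factored version of OMLE satisfies, with high probability,

$$\mathrm{Regret}(k)\le\tilde{\mathcal O}\Big(\alpha^{-2}S^2OA^{d+1}\sqrt{k(S^2A^{d+1}+SO)}\Big)\qquad\text{for all }k\le T.\tag{1}$$

Here $S$ and $O$ count local states and observations, and $\alpha$ measures how informative the observations are. The notation $\tilde{\mathcal O}$ hides logarithms and, as in the source paper's proof, polynomial factors in $n$ and the horizon $H$.

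The difficulty is a change of policy. The likelihood certifies a model under the policies already played, whereas regret depends on its accuracy under the next policy. We pass from one to the other in two steps.

**One Identity**: We compare the forward recursions of the candidate and true models. The triangle inequality, applied in both directions, shows that their total variation distance is equivalent to $\|Lw\|_1$. The vector $w$ does not depend on the policy, and the linear map $L$ does not depend on the candidate.

**One Determinant**: Fixing one sign vector per round turns $\|Lw\|_1$ into an inner product. We sum these inner products with an elliptical potential that needs no norm bounds.

**Our Contribution**:

1. We prove (1) from three short lemmas, using only elementary probability and linear algebra.
2. The resulting bound has explicit constants and improves (1) by the factor $\alpha^{-1}\sqrt{SOA^{d+1}}$.
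3. We obtain the same bound with one ordinary episode per round, in place of $n$ partly simulated ones.

The source paper's separate results on local optimality and its lower bounds are not treated here.

## 2 RELATED WORK

**Learning POMDPs** Jin et al. (2020) analyze weakly revealing POMDPs through the observable operators of Jaeger (2000). Liu et al. (2022) introduce OMLE and the $\ell_1$ eluder lemma on which the source paper relies, and Liu et al. (2023) sharpen that lemma. Chen et al. (2022) develop B-stability and a generalized $\ell_2$ eluder argument, from which Chen et al. (2023) obtain single-agent regret linear in $\alpha^{-1}$.

Both inequalities in our Lemma A.1 have counterparts in these works, and our residual matrices are their operator errors written in hidden-state coordinates. Our simplification is to read both inequalities off one identity. Lemma A.3 is the classical likelihood argument (van de Geer, 2000), with the upward rounding used by Liu et al. (2022).

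**Potential Arguments** Lemma A.2 is the elliptical potential lemma (Dani et al., 2008; Abbasi-Yadkori et al., 2011), with the current vector included as in Carpentier et al. (2020). We regularize by the average Gram matrix, which removes the norm assumptions.

Linearization by signs is also known. The closest statement is the sign-witness lemma of Arora (2026), which bounds the eluder dimension of $\ell_1$ norms of linear images. That paper assumes that differences between hidden-state operators are visible in the observations. This fails for our model class, since relabeling hidden states changes those operators and no observation law.

**Learning DEC-POMDPs** Liu and Zhang (2023) give quasi-polynomial guarantees under information sharing. Jordan and Kamgarpour (2026) study equilibria in partially observable potential games with decoupled dynamics. The model below, Algorithm 1, and the replacement of one agent's model at a time in (10) all come from the source paper.

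## 3 PROBLEM FORMULATION

**DEC-POMDP:** An episode lasts $H$ steps. At step $h$, agent $m\in[n]$ observes $o_{h,m}\in\mathcal O_m$, earns $r_{h,m}(o_{h,m})\in[0,1]$, and chooses $a_{h,m}\in\mathcal A_m$ from its own history. The reward functions are known. For a model $\boldsymbol\theta$ and a product policy $\boldsymbol\pi$, let $\mathbb P^{\boldsymbol\pi}_{\boldsymbol\theta}$ be the law of the joint trajectory $\boldsymbol\tau=(\mathbf o_1,\mathbf a_1,\dots,\mathbf o_H,\mathbf a_H)$. Let $V^{\boldsymbol\pi}(\boldsymbol\theta)$ be the expected total reward of all agents.

**Learning Target:** If the true model is $\boldsymbol\theta^*$ and round $t$ uses $\boldsymbol\pi^t$, then

$$\mathrm{Regret}(k)=\sum_{t=1}^k\Big(\max_{\boldsymbol\pi}V^{\boldsymbol\pi}(\boldsymbol\theta^*)-V^{\boldsymbol\pi^t}(\boldsymbol\theta^*)\Big).$$

**Additional Notations:** We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1=\sum_\tau(P(\tau)-Q(\tau))_+$. Stochastic matrices have columns summing to one, and $M^\dagger$ is the pseudoinverse of $M$.

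## 4 LEARNING FACTORED DEC-POMDPS

### 4.1 Factored Model

Agent $m$ has a hidden state in $\mathcal S_m$ and a set $\mathsf{pa}(m)$ of at most $d$ other agents. Its *input* $u_{h,m}$ is the tuple of step-$h$ actions of the agents in $\mathsf{pa}(m)\cup\{m\}$. Let $S,O,A$ bound the sizes of $\mathcal S_m,\mathcal O_m,\mathcal A_m$. The input then takes at most $U_m=A^{|\mathsf{pa}(m)|+1}$ values.

A *local model* $\theta=(\mu,\mathbb T,\mathbb O)$ consists of an initial law $\mu$, transition matrices $\mathbb T_{h,u}$ for $h<H$, and emission matrices $\mathbb O_h$ for $h\le H$. Let $\Theta_m$ be the set of local models of agent $m$. When fed the inputs $u_{1:H}$, the model emits $o_{1:H}$ with probability

$$p_\theta(o_{1:H}\mid u_{1:H})=\sum_{s_{1:H}}\mu(s_1)\prod_{h\le H}\mathbb O_h(o_h\mid s_h)\prod_{h<H}\mathbb T_{h,u_h}(s_{h+1}\mid s_h).\tag{2}$$

For $\theta\in\Theta_m$, we write $p_\theta(\boldsymbol\tau)$ for (2) evaluated at agent $m$'s observations and inputs in $\boldsymbol\tau$.

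In a factored model $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, the initial law, transitions and emissions are the products of the local ones. The sum over hidden paths therefore splits:

$$\mathbb P^{\boldsymbol\pi}_{\boldsymbol\theta}(\boldsymbol\tau)=\prod_{h=1}^H\boldsymbol\pi_h(\mathbf a_h\mid\boldsymbol\tau_{h-1},\mathbf o_h)\prod_{m=1}^np_{\theta_m}(\boldsymbol\tau).\tag{3}$$

A local model is *$\alpha$-revealing* if $\|\mathbb O_hv\|_2\ge\alpha\|v\|_2$ for all $h$ and $v$. This is the source paper's singular value condition.

**Assumption 4.1.** *Every $\theta_m^*$ is $\alpha$-revealing, for a known $\alpha>0$.*

In particular, $\alpha\le1$ and $|\mathcal S_m|\le O$.

### 4.2 Achieving Global Optimality

**Algorithm Description:** The algorithm keeps one confidence set per agent. If $\boldsymbol\tau^{j,i}$ is the trajectory collected for agent $i$ in round $j$, set

$$\ell_i^t(\theta)=\sum_{j<t}\log p_\theta(\boldsymbol\tau^{j,i}),\qquad\mathcal B_i^t=\Big\{\alpha\text{-revealing }\theta\in\Theta_i:\ \ell_i^t(\theta)\ge\max_{\Theta_i}\ell_i^t-\beta_i\Big\}.\tag{4}$$

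The source paper's likelihood also contains a policy factor. That factor does not depend on $\theta$, so the sets are the same.

---

**Algorithm 1** Factored OMLE (Algorithm 1 of the source paper)

For $t=1,\dots,T$:

1. Choose $(\boldsymbol\theta^t,\boldsymbol\pi^t)$ to maximize $V^{\boldsymbol\pi}(\boldsymbol\theta)$ over $\boldsymbol\theta\in\mathcal B_1^t\times\dots\times\mathcal B_n^t$ and product policies $\boldsymbol\pi$. If some set is empty, choose arbitrarily.
2. For each $i\in[n]$, run $\boldsymbol\pi^t$ for one episode and record its trajectory $\boldsymbol\tau^{t,i}$. Agents $m\le i$ receive their observations from the environment. Agents $m>i$ receive theirs from a simulation of $\theta_m^t$.
3. Update the sets by (4).

---

Local states interact only through actions. Hence, given the earlier rounds, $\boldsymbol\tau^{t,i}$ has law $Q_i^t$, where

$$Q_i^t=\mathbb P^{\boldsymbol\pi^t}_{(\theta_1^*,\dots,\theta_i^*,\theta_{i+1}^t,\dots,\theta_n^t)},\qquad0\le i\le n.\tag{5}$$

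**Technical Challenge and Insights:** Errors under a history-dependent policy are sums over exponentially many histories. The source paper controls them through the steps on the left of the table. Adapting the single-agent operator analyses in Section 2 leads to the same steps.

| Earlier analyses | This proof |
|---|---|
| Represent trajectory probabilities by observable operators and bound their products | Not needed, since only stochastic matrices are iterated |
| Bound trajectory error by operator error, and separately prove a converse | Two triangle inequalities applied to (8) |
| Bound the norms of features and operator errors | Not needed |
| Prove an $\ell_1$ or generalized $\ell_2$ eluder lemma | One sign vector per round and one determinant computation |

**Theorem 4.1.** *Let Assumption 4.1 hold, let $\delta\in(0,1)$, and suppose that for every $m$,*

$$\beta_m\ge2H(S^2U_m+SO)\log(2HTO+1)+2\log(Tn/\delta)+3.\tag{6}$$

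*With probability at least $1-\delta$, Algorithm 1 satisfies, for all $k\in[T]$,*

$$\mathrm{Regret}(k)\le\frac{8nH^{5/2}S^{3/2}}{\alpha}\sum_{m=1}^n\sqrt{OU_m\beta_m\,k\log(1+k)}.\tag{7}$$

**Remark 4.1.** *This contains the source paper's theorem. That paper takes*

$$\beta_m=C\big(H^2(S^2U_m+SO)\log x+\log(Tn/\delta)\big),\qquad x=TSAOH,$$

*where the absolute constant $C$ is displayed in its Lemma C.1. If $A=1$, the regret is zero. Otherwise $2HTO+1\le x^2$ and $(S^2U_m+SO)\log x>1$, so (6) holds for every $C\ge7$. Since $U_m\le A^{d+1}$, (7) gives*

$$\mathrm{Regret}(k)\le\tilde{\mathcal O}\Big(\alpha^{-1}S^{3/2}\sqrt{OA^{d+1}}\sqrt{k(S^2A^{d+1}+SO)}\Big),$$

*which implies (1). The hidden polynomial factors are no larger: the source paper's proof has $nH^3$ where (7) has $nH^{5/2}$.*

### 4.3 Achieving Global Optimality without Simulation

**Theorem 4.2.** *Replace Step 2 of Algorithm 1 by a single episode of $\boldsymbol\pi^t$ in the true environment, and use its trajectory as $\boldsymbol\tau^{t,i}$ for every $i$. Then Theorem 4.1 holds unchanged.*

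## 5 CONCLUSION AND DISCUSSION

**Conclusion and Summary**: For a revealing model, trajectory error is equivalent to a seminorm in dimension at most $2HS^2OA^{d+1}$, however the other agents behave. This reduces the regret of factored OMLE to a likelihood bound and the potential argument for linear bandits.

**Open Directions**: For one agent, the analysis of Chen et al. (2023) is sharper than (7) by a factor $\sqrt S$, ignoring $H$ and logarithms. We do not know whether an equally short argument recovers this factor. The dependence on $A$ is also unsettled: (7) scales as $A^{d+1}$, while the source paper's lower bound scales as $A^{(d+1)/2}$.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Provable learning for DEC-POMDPs: Factored models and memoryless agents. Manuscript, n.d.

R. Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.

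A. Carpentier, C. Vernade, and Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

F. Chen, Y. Bai, and S. Mei. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990, 2022.

F. Chen, H. Wang, C. Xiong, S. Mei, and Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333, 2023.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 2000.

C. Jin, S. Kakade, A. Krishnamurthy, and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*, 2020.

P. Jordan and M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.

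Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022. arXiv:2204.08967.

Q. Liu, P. Netrapalli, C. Szepesvári, and C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023. arXiv:2209.14997.

X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

# Appendix

## A SUPPLEMENTARY DETAILS FOR SECTION 4.2

### A.1 Lemmas for One Agent

Fix an agent $i$, and drop the index $i$ from $\Theta_i,\theta_i^*,U_i,\beta_i,\ell_i^t,\mathcal B_i^t$. Write the joint trajectory as $\tau=(o_1,y_1,\dots,o_H,y_H)$. Here $o_h$ is agent $i$'s observation, and $y_h$ consists of the other agents' observations and the joint action. Agent $i$'s input is a function $u(y_h)$. Let $\tau_h$ be the prefix ending with $y_h$.

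**Definition A.1.** *A controller $c$ is a sequence of probability kernels $c_h(y_h\mid\tau_{h-1},o_h)$. Running $\theta\in\Theta$ against $c$ gives the law*

$$P_\theta^c(\tau)=p_\theta(\tau)\prod_{h=1}^Hc_h(y_h\mid\tau_{h-1},o_h).$$

*The error of $\theta$ under $c$ is $\varepsilon(\theta,c)=\mathrm{TV}(P_\theta^c,P_{\theta^*}^c)$.*

A policy $\boldsymbol\pi$ and local models $(\theta_m)_{m\ne i}$ induce the controller

$$c_h(y_h\mid\tau_{h-1},o_h)=\boldsymbol\pi_h(\mathbf a_h\mid\boldsymbol\tau_{h-1},\mathbf o_h)\prod_{m\ne i}p_{\theta_m}(o_{h,m}\mid o_{1:h-1,m},u_{1:h-1,m}).$$

The last factors are the next-observation laws of the other models, defined as arbitrary distributions on impossible histories. By (3) and the chain rule, $P_\theta^c$ is then the joint trajectory law when agent $i$ has model $\theta$.

**Lemma A.1.** *(**Linearization**) Let $D=2HS^2OU$ and $\kappa=3H\sqrt S/\alpha$. There are vectors $w(\theta)\in\mathbb R^D$, independent of $c$, and linear maps $L^c$ on $\mathbb R^D$, independent of $\theta$, such that for every $\alpha$-revealing $\theta$ and every controller $c$,*

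$$\varepsilon(\theta,c)\le\tfrac12\|L^cw(\theta)\|_1\le\kappa\,\varepsilon(\theta,c).$$

*Proof.* Append a single terminal state by setting $\mathbb T_{H,u}=\mathbf 1^\top$. For $0\le h\le H$, define the vectors

$$z_h(\tau_h)=\big(P_\theta^c(\tau_h,\ s_{h+1}=s)\big)_s.$$

We regard $z_h$ as an array of vectors indexed by histories. A matrix acts on each vector of the array, and $\|\cdot\|_1$ sums the absolute values of all entries. A star denotes the same object for $\theta^*$.

For any family of matrices $W=(W(o,u))_{o,u}$, define

$$(\Gamma_h[W]z)(\tau_{h-1},o,y)=c_h(y\mid\tau_{h-1},o)\,W(o,u(y))\,z(\tau_{h-1}).$$

This expression is linear in $W$ and in $z$. With $K_h(o,u)=\mathbb T_{h,u}\operatorname{diag}(\mathbb O_h(o\mid\cdot))$, one step of the process reads

$$z_h=\Gamma_h[K_h]z_{h-1}.$$

The map $\Gamma_h[K_h]$ is the transition matrix from $(\tau_{h-1},s_h)$ to $(\tau_h,s_{h+1})$. It is stochastic, so it does not increase $\|\cdot\|_1$.

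To compare the two models, put $G_h=\mathbb O_{h+1}^\dagger\mathbb O_{h+1}^*$ for $h<H$ and $G_H=1$. Define

$$\Delta_h=z_h-G_hz_h^*,\qquad W_h(o,u)=K_h(o,u)G_{h-1}-G_hK_h^*(o,u).$$

Substituting the recursions for $z_h$ and $z_h^*$ gives, for $1\le h\le H$,

$$\boxed{\ \Delta_h=\Gamma_h[K_h]\Delta_{h-1}+\Gamma_h[W_h]z_{h-1}^*.\ }\tag{8}$$

Write $\varepsilon=\varepsilon(\theta,c)$. Since $\Delta_H=P_\theta^c-P_{\theta^*}^c$, we have $\|\Delta_H\|_1=2\varepsilon$. For $h<H$, the revealing condition gives $\mathbb O_{h+1}^\dagger\mathbb O_{h+1}=I$, so

$$\Delta_h=\mathbb O_{h+1}^\dagger\big(\mathbb O_{h+1}z_h-\mathbb O_{h+1}^*z_h^*\big).$$

The bracket is the difference of the two marginal laws of $(\tau_h,o_{h+1})$, so its norm is at most $2\varepsilon$. Also $\|\mathbb O_{h+1}^\dagger v\|_1\le\sqrt S\|\mathbb O_{h+1}^\dagger v\|_2\le(\sqrt S/\alpha)\|v\|_1$. Hence

$$\|\Delta_h\|_1\le2\varepsilon\sqrt S/\alpha\qquad\text{for }0\le h\le H.$$

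Now set

$$w(\theta)=(\Delta_0,W_1,\dots,W_H),\qquad L^c(v,X_1,\dots,X_H)=\big(v,\ \Gamma_1[X_1]z_0^*,\dots,\Gamma_H[X_H]z_{H-1}^*\big).$$

The vector $w(\theta)$ does not involve $c$, because $\Delta_0=\mu-G_0\mu^*$. It has at most $S+HS^2OU\le D$ entries, and we pad it with zeros. The map $L^c$ is linear and does not involve $\theta$. By (8) and the triangle inequality,

$$\|\Delta_h\|_1-\|\Delta_{h-1}\|_1\le\|\Gamma_h[W_h]z_{h-1}^*\|_1\le\|\Delta_h\|_1+\|\Delta_{h-1}\|_1.$$

Summing over $h$ and adding $\|\Delta_0\|_1$ yields

$$2\varepsilon\le\|L^cw(\theta)\|_1\le(2H+1)\,2\varepsilon\sqrt S/\alpha\le2\kappa\varepsilon.\qquad\square$$

**Lemma A.2.** *(**Potential**) Suppose $x_1,\dots,x_k,w_1,\dots,w_k\in\mathbb R^D$ satisfy $|\langle x_j,w_t\rangle|\le1$ for all $j,t$, and $\sum_{j<t}\langle x_j,w_t\rangle^2\le B$ for all $t$. Then*

$$\sum_{t=1}^k\langle x_t,w_t\rangle^2\le(B+2)D\log(1+k).$$

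*Proof.* Project the $w_t$ onto the span of the $x_j$ and work in that span, which we may assume is nonzero. There the matrices

$$M_t=\frac1k\sum_{j\le k}x_jx_j^\top+\sum_{j\le t}x_jx_j^\top,\qquad0\le t\le k,$$

are positive definite, and $w_t^\top M_tw_t\le B+2$. By Cauchy–Schwarz and the rank-one determinant formula,

$$\frac{\langle x_t,w_t\rangle^2}{B+2}\le x_t^\top M_t^{-1}x_t=1-\frac{\det M_{t-1}}{\det M_t}\le\log\frac{\det M_t}{\det M_{t-1}}.$$

Sum over $t$ and use $M_k=(1+k)M_0$. $\square$

**Lemma A.3.** *(**Likelihood**) Suppose each controller $c^t$ is determined by the rounds before $t$, and that given those rounds, $\boldsymbol\tau^{t,i}$ has law $P_{\theta^*}^{c^t}$. Under (6), with probability at least $1-\delta/n$, for all $t\le T$,*

$$\theta^*\in\mathcal B^t\qquad\text{and}\qquad\sum_{j<t}\varepsilon(\theta,c^j)^2\le2\beta\quad\text{for every }\theta\in\mathcal B^t.$$

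*Proof.* Put

$$F_t(\theta)=\ell^t(\theta)-\ell^t(\theta^*)+\sum_{j<t}\varepsilon(\theta,c^j)^2.$$

It suffices to show that $F_t(\theta)\le\beta$ for all $t\le T$ and $\theta\in\Theta$. Dropping the sum then gives $\theta^*\in\mathcal B^t$. The second claim follows because $\ell^t(\theta)\ge\ell^t(\theta^*)-\beta$ on $\mathcal B^t$.

If $\mathrm{TV}(P,Q)=\varepsilon$, Cauchy–Schwarz gives

$$\sum\sqrt{PQ}=\sum\sqrt{\min(P,Q)\max(P,Q)}\le\sqrt{(1-\varepsilon)(1+\varepsilon)}\le e^{-\varepsilon^2/2}.$$

For fixed $\theta$, the conditional mean of $\sqrt{p_\theta/p_{\theta^*}}$ in round $t$ is $\sum\sqrt{P_\theta^{c^t}P_{\theta^*}^{c^t}}$. Thus $e^{F_t(\theta)/2}$ is a supermartingale starting at $1$. By Markov's inequality and a union bound, any fixed set of at most $N$ models satisfies $F_t\le2\log(NTn/\delta)$ for all $t\le T$, with probability at least $1-\delta/n$.

Let $q=2HTO$. Given $\theta\in\Theta$, round each entry up to a multiple of $1/q$, and renormalize each distribution to obtain $\theta'\in\Theta$. This produces at most $N=(q+1)^{H(S^2U+SO)}$ models. Each normalizer is at most $1+O/q$, so $\theta\le e^{1/(2HT)}\theta'$ entrywise.

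Every term of (2) has $2H$ factors, so $p_\theta\le e^{1/T}p_{\theta'}$. Consequently $\mathrm{TV}(P_\theta^c,P_{\theta'}^c)\le1-e^{-1/T}\le1/T$ for every $c$. It follows that

$$\ell^t(\theta)\le\ell^t(\theta')+1,\qquad\varepsilon(\theta,c)^2\le\varepsilon(\theta',c)^2+2/T.$$

Therefore $F_t(\theta)\le F_t(\theta')+3\le2\log(NTn/\delta)+3\le\beta$. $\square$

### A.2 Proof for Theorem 4.1

We restore the agent index. Let $c_i^t$ be the controller for agent $i$ induced by $\boldsymbol\pi^t$, the models $\theta_m^*$ for $m<i$, and the models $\theta_m^t$ for $m>i$. It is determined by the earlier rounds. By (5),

$$P_{\theta_i^*}^{c_i^t}=Q_i^t,\qquad P_{\theta_i^t}^{c_i^t}=Q_{i-1}^t.$$

So Lemma A.3 applies, and its conclusions hold for all agents with probability at least $1-\delta$. We work on this event. The rest of the argument is deterministic and holds for every $k\le T$.

Fix $i$. For $t\le k$, put $w_t=w(\theta_i^t)$, let $\sigma_t$ be the vector of signs of $L^{c_i^t}w_t$, and set

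$$x_t=\frac1{2\kappa}\big(L^{c_i^t}\big)^\top\sigma_t.$$

Then $|\langle x_j,w_t\rangle|\le\|L^{c_i^j}w_t\|_1/(2\kappa)$, with equality when $j=t$. Lemma A.1 gives

$$|\langle x_j,w_t\rangle|\le\varepsilon_i(\theta_i^t,c_i^j)\le1\quad\text{for all }j,t\le k,\qquad\varepsilon_i(\theta_i^t,c_i^t)\le\kappa\langle x_t,w_t\rangle.$$

Since $\theta_i^t\in\mathcal B_i^t$, Lemma A.2 applies with $B=2\beta_i$. Using $\beta_i\ge2$, we obtain

$$\sum_{t=1}^k\varepsilon_i(\theta_i^t,c_i^t)^2\le\kappa^2\cdot3\beta_i\cdot2HS^2OU_i\log(1+k)=\frac{54H^3S^3OU_i\beta_i}{\alpha^2}\log(1+k).\tag{9}$$

The laws $Q_0^t,\dots,Q_n^t$ lead from the chosen model to the true one, so

$$\mathrm{TV}\big(\mathbb P_{\boldsymbol\theta^t}^{\boldsymbol\pi^t},\mathbb P_{\boldsymbol\theta^*}^{\boldsymbol\pi^t}\big)\le\sum_{i=1}^n\mathrm{TV}(Q_{i-1}^t,Q_i^t)=\sum_{i=1}^n\varepsilon_i(\theta_i^t,c_i^t).\tag{10}$$

Finally, $\boldsymbol\theta^*$ is feasible in Step 1, and the total reward lies in $[0,nH]$. Hence

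$$\mathrm{Regret}(k)\le\sum_{t=1}^k\big(V^{\boldsymbol\pi^t}(\boldsymbol\theta^t)-V^{\boldsymbol\pi^t}(\boldsymbol\theta^*)\big)\le nH\sum_{i=1}^n\sum_{t=1}^k\varepsilon_i(\theta_i^t,c_i^t).$$

Cauchy–Schwarz in $t$, together with (9) and $\sqrt{54}<8$, gives (7). $\square$

## B SUPPLEMENTARY DETAILS FOR SECTION 4.3

**Proof for Theorem 4.2** Let $c_i^t$ now be induced by $\boldsymbol\pi^t$ and the true models of all agents other than $i$. The trajectory of round $t$ has conditional law $P_{\theta_i^*}^{c_i^t}$ for every $i$. Lemma A.3 and (9) therefore hold as before, and only (10) needs replacing.

Put $\rho_i=p_{\theta_i^t}(\boldsymbol\tau)/p_{\theta_i^*}(\boldsymbol\tau)$, and let $\mathbb E$ be expectation under $\mathbb P_{\boldsymbol\theta^*}^{\boldsymbol\pi^t}$. Nonnegative numbers satisfy $(1-\prod_i\rho_i)_+\le1-\prod_i\min(\rho_i,1)\le\sum_i(1-\rho_i)_+$. By (3),

$$\mathrm{TV}\big(\mathbb P_{\boldsymbol\theta^t}^{\boldsymbol\pi^t},\mathbb P_{\boldsymbol\theta^*}^{\boldsymbol\pi^t}\big)=\mathbb E\Big(1-\prod_i\rho_i\Big)_+\le\sum_i\mathbb E(1-\rho_i)_+=\sum_i\varepsilon_i(\theta_i^t,c_i^t).$$

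The last paragraph of Section A.2 now gives (7). $\square$
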